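# Binning by a permutation group is suboptimal for source coding with partial quantum side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality between source coding with quantum side information and c-q channel coding builds the bins of a source code by permuting coordinates. We ask whether the bins can be the orbits of a single group of permutations, just as the bins of a linear code are the orbits of a group of translations. For every finite i.i.d. source with $0<H(X|B)<H(X)$, we show that such codes stay a positive distance from the optimal rate $H(X|B)$, even if only an inverse polynomial probability of success is required. For the same sources, we determine their best rate to within one bit per letter by a single-letter formula, and we show that saving more than one bit per letter forces the error exponent to vanish. On the channel side, we obtain the corresponding rate bounds for the orbits of almost all words whose type matches the source.

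## 1. Introduction

Symmetry is one of the oldest sources of good codes. When a group permutes the codewords transitively and respects the noise, all codewords are equally well protected, and the code is described by one word and a few generators. Linear codes on additive channels are the standard example. Slepian's group codes [1] and Forney's geometrically uniform codes [2] rest on the same idea.

Symmetry also gives the simplest link between channel coding and Slepian–Wolf coding [3]. Wyner observed that a good linear code for an additive channel compresses a source at the optimal rate: the encoder announces the coset containing the source word [4]. One group thus provides both codes, since each of its orbits is a channel code and the orbits together are the bins.

A general channel has no translation symmetry, but its memoryless extension respects permutations of the coordinates. Ahlswede and Dueck used this to construct source codes by covering a type class with permuted copies of a constant composition code [5]. Cheng, Hanson, Datta and Hsieh extended the construction, and the resulting duality of error exponents, to classical-quantum (c-q) sources and channels [6]. These exponents have since been determined near the first-order limits [7, 8, 9]. The permutations in the covering are chosen at random and carry no algebraic structure. Linear binning remains available for general classical sources [10], but its bins are no longer orbits of symmetries of the source.

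In this paper, we ask whether Wyner's construction has a counterpart for permutations. We fix any group $G\le S_n$ and let the encoder send the $G$-orbit of the source word. Every bin is then a constant composition code on which $G$ acts transitively. For $G=S_n$ the encoder sends the type. Other groups make it send an unordered list of records, a list of necklaces, or an unlabelled graph. Let $R_{\rm orb}$ be the least rate attainable in this way with vanishing error. Unrestricted codes attain $H(X|B)$ [11].

We show that, for every finite i.i.d. source with $0<H(X|B)<H(X)$,
$$R_{\rm orb}>H(X|B).$$
For the same sources we prove
$$H(X)-\tfrac12I^\circ(X;B)-1\;\le\;R_{\rm orb}\;\le\;H(X)-\tfrac12I^\circ(X;B),$$
where
$$I^\circ(X;B):=-\log\sum_{x,x'}P(x)P(x')\big(\operatorname{Tr}\sqrt{\rho_x}\sqrt{\rho_{x'}}\big)^2. \tag{1}$$
The loss can be arbitrarily large. Suppose $X$ is uniform on $q$ letters and $B$ reveals it with probability $1/2$, showing an erasure otherwise. Then unrestricted codes save $\frac12\log q$ bits per letter, while no permutation group saves more than two.

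To our knowledge, the converse bounds are new even for classical side information. The closest earlier result is due to Cullina, Mittal and Kiyavash [12]. They introduced (1) for classical sources, under the name *cycle mutual information*, and showed that it governs the alignment of two databases. This corresponds to one particular family of groups. We extend their argument to noncommuting states, and then reduce arbitrary groups to that family and to nilpotent groups. The reduction uses ideas from the work of Kempe, Pyber and Shalev on groups of large minimal degree [13]. Earlier negative results on group codes, such as [14, 15], concern groups acting on the letters rather than on their positions.

Section 2 defines the tasks. Section 3 states the results and analyzes the two basic families of groups. Section 4 proves the converse for all groups, and Section 5 discusses what remains open. The group-theoretic proofs are in Appendix A.

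## 2. The information-theoretic tasks

### 2.1. Source coding by orbits

Let $\rho_{XB}=\sum_{x\in\mathcal X}P(x)|x\rangle\langle x|\otimes\rho_x$, where $\mathcal X$ is finite, $P_{\min}:=\min_xP(x)>0$, and $B$ has finite dimension $d$. The source emits $\mathbf x\in\mathcal X^n$ with probability $P^n(\mathbf x)$, and the decoder holds $\rho_{\mathbf x}=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. Logarithms are to base 2.

We write $F(\rho,\sigma)=\operatorname{Tr}\sqrt\rho\sqrt\sigma$. This quantity is multiplicative under tensor products, does not decrease under channels, and satisfies $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F^2}$.

We call the source *nontrivial* if $0<H(X|B)<H(X)$. In that case the states $\rho_x$ are not all equal, and we can fix letters $a\ne a'$ with
$$f:=F(\rho_a,\rho_{a'})>0.$$

A group $G\le S_n$ acts on words by permuting coordinates. Its *orbit code* has the encoder $\mathbf x\mapsto G\mathbf x$. A decoder is a family of operators $\Lambda_{\mathbf x}\ge0$ that sum to $\mathbb 1$ over each orbit. We set
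$$P_{\rm c}(G):=\max_\Lambda\sum_{\mathbf x}P^n(\mathbf x)\operatorname{Tr}\rho_{\mathbf x}\Lambda_{\mathbf x},\qquad P_{\rm e}(G):=1-P_{\rm c}(G).$$
The source word $\mathbf X$ is uniform given its orbit. The *saving* and the *rate* of the code are
$$\Delta(G):=\mathbb E\log|G\mathbf X|,\qquad R(G):=\tfrac1nH(G\mathbf X)=H(X)-\tfrac1n\Delta(G).$$
Finally, $R_{\rm orb}$ is the infimum of $\liminf R(G_n)$ over sequences $G_n\le S_n$ with $P_{\rm e}(G_n)\to0$. Throughout, a sequence may be indexed by any infinite set of blocklengths.

We collect three elementary facts. First, if $H\le G$, then
$$\Delta(H)\le\Delta(G)\le\Delta(H)+\log|G:H|,\qquad P_{\rm c}(G)\le P_{\rm c}(H)\le|G:H|\,P_{\rm c}(G). \tag{2}$$
Indeed, $|G\mathbf x|\le|G:H||H\mathbf x|$, and a $G$-orbit splits into at most $|G:H|$ orbits of $H$, among which a decoder can guess.

Second, for groups acting on disjoint sets of coordinates,
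$$\Delta(G_1\times G_2)=\Delta(G_1)+\Delta(G_2),\qquad P_{\rm c}(G_1\times G_2)=P_{\rm c}(G_1)P_{\rm c}(G_2). \tag{3}$$
The second identity is the multiplicativity of the optimal guessing probability for product c-q states [16].

Third, suppose $\mathbf x$ and $\mathbf x'$ differ only in coordinate $i$. Their orbits under the stabilizer of $i$ have equal size, so
$$|G\mathbf x|\le n\,|G\mathbf x'|. \tag{4}$$
McDiarmid's inequality then gives
$$\Pr\big[\,|\log|G\mathbf X|-\Delta(G)|>\varepsilon n\,\big]\le2e^{-2\varepsilon^2n/\log^2n}. \tag{5}$$
An orbit has probability $P^n(\mathbf x)|G\mathbf x|$. Hence $R(G)$ is also, up to $o(1)$, the fixed-length rate needed to describe the orbit with vanishing error.

### 2.2. Channel coding by orbits

Each orbit $G\mathbf x$ is a constant composition code of rate $\frac1n\log|G\mathbf x|$ for the c-q channel $\mathscr W:x\mapsto\rho_x$. Let $P_{\rm c}(\mathscr W,G\mathbf x)$ be its optimal average probability of success. Decoders for different orbits can be optimized separately, so
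$$P_{\rm c}(G)=\mathbb E\,P_{\rm c}(\mathscr W,G\mathbf X). \tag{6}$$
Moreover, the source rate and the mean channel rate add up to $H(X)$. For orbit codes, the duality between the two tasks is therefore an identity.

## 3. Limits of orbit coding

We first recall the classical result of [12] in our notation.

**Theorem [Cullina, Mittal and Kiyavash].** *Let the states $\rho_x$ commute. Cut a source word into $b$ records of length $\ell$ and shuffle them uniformly. As $b\to\infty$, the shuffle can be recovered from the shuffled records and the side information with probability tending to one if $\ell I^\circ(X;B)-2\log b\to\infty$. The probability tends to zero if $\ell I^\circ(X;B)\le(2-\Omega(1))\log b$.*

The following results allow quantum side information and arbitrary groups.

**Theorem 3.1 (Gap to the Slepian–Wolf limit).** *For every nontrivial source there is $\gamma>0$ with the following property. If $G_n\le S_n$ and $P_{\rm c}(G_n)\ge n^{-A}$ for some constant $A$, then*
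$$\liminf R(G_n)\ge H(X|B)+\gamma.$$

If $H(X|B)=0$ the group $S_n$ is optimal, and if $H(X|B)=H(X)$ the trivial group is optimal. These are therefore exactly the cases in which $R_{\rm orb}=H(X|B)$.

**Theorem 3.2 (The optimal rate within one bit).** *For every nontrivial source,*
$$H(X)-\tfrac12I^\circ(X;B)-1\le R_{\rm orb}\le H(X)-\tfrac12I^\circ(X;B).$$
*The lower bound holds for $\liminf R(G_n)$ whenever $P_{\rm c}(G_n)\ge n^{-A}$ for some constant $A$.*

**Theorem 3.3 (Fast decay of the error).** *For a nontrivial source, if $P_{\rm e}(G_n)$ decays faster than every power of $n$, then $\liminf R(G_n)\ge H(X)-1$. In particular, this applies to every sequence with a positive error exponent.*

By duality we obtain a statement about channel codes.

**Corollary 3.4.** *Let the source be nontrivial, let $Q_n$ be types with $\|Q_n-P\|_\infty\le1/n$, and let*
$$R>\min\{I(X;B)-\gamma,\ \tfrac12I^\circ(X;B)+1\}.$$
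*Fix $A>0$ and groups $G_n\le S_n$. For large $n$, at most a fraction $n^{-A}$ of the words $\mathbf x$ of type $Q_n$ satisfy both $|G_n\mathbf x|\ge2^{nR}$ and $P_{\rm c}(\mathscr W,G_n\mathbf x)\ge n^{-A}$.*

*Proof.* The type class has probability at least $(n+1)^{-|\mathcal X|}2^{-nD(Q_n\|P)}$, which is inverse polynomial. Suppose the claim fails for infinitely many $n$. Along these $n$, (6) makes $P_{\rm c}(G_n)$ inverse polynomial, and (5) gives $\liminf\Delta(G_n)/n\ge R$. This contradicts Theorem 3.1 or Theorem 3.2. ∎

From now on the source is nontrivial.

### 3.1. Building codes from unordered records

We prove the upper bound of Theorem 3.2. Holevo showed that for any states $\omega_1,\dots,\omega_M$ there is a measurement whose error on each $\omega_j$ is at most $\sum_{i\ne j}F(\omega_i,\omega_j)$ [17, Eq. (7)]. Applied in each orbit, this gives
$$P_{\rm e}(G)\le\sum_{g\in G\setminus\{1\}}\mathbb E\,F(\rho_{\mathbf X},\rho_{g\mathbf X}). \tag{7}$$

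Fix $0<r<\frac12I^\circ(X;B)$. Let $\ell$ be the least integer with $\ell2^{\ell r}\ge n$, and put $b=\lfloor n/\ell\rfloor$. Then $b\le2^{\ell r}$ and $(\log b)/\ell\to r$. Let $G\cong S_b$ permute $b$ records of length $\ell$ and fix the remaining coordinates.

The matrix $M_{xx'}=\sqrt{P(x)P(x')}\,F(\rho_x,\rho_{x'})$ is positive semidefinite, with $\operatorname{Tr}M=1$ and $\operatorname{Tr}M^2=2^{-I^\circ(X;B)}$. A cycle of $j\ge2$ records contributes the factor $(\operatorname{Tr}M^j)^\ell\le(\operatorname{Tr}M^2)^{j\ell/2}$ to a term of (7). At most $b^j$ permutations move exactly $j$ records, so the sum in (7) is at most
$$\sum_{j\ge2}\big(b\,2^{-\ell I^\circ(X;B)/2}\big)^j\longrightarrow0.$$
The same sum bounds the probability that some $g\ne1$ fixes $\mathbf X$. Hence $\Delta(G)=(1-o(1))\log b!=(r+o(1))n$, as required. ∎

### 3.2. Errors caused by exchanging two records

A group may also rearrange the letters inside each record. For $K\le S_\ell$, the wreath product $K\wr S_b$ applies an element of $K$ to each of $b$ records and then permutes the records. Let $U=KX^\ell$ be the orbit of one record. Its distribution $q$ and its side information $\sigma_u$ are
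$$q(K\mathbf x)=P^\ell(\mathbf x)|K\mathbf x|,\qquad\sigma_{K\mathbf x}=\frac1{|K|}\sum_{g\in K}\rho_{g\mathbf x}.$$
We define $I^\circ(U;B^\ell)$ by applying (1) to this ensemble. Averaging over $K$ is a channel, so $F(\sigma_{K\mathbf x},\sigma_{K\mathbf x'})\ge F(\rho_{\mathbf x},\rho_{\mathbf x'})$. In particular,
$$0\le I^\circ(U;B^\ell)\le\ell I^\circ(X;B). \tag{8}$$

**Proposition 3.5.** *There is a constant $C$, depending only on the source, such that for all $\ell$ and all $K\le S_\ell$,*
$$b\ge C\ell^5\,2^{I^\circ(U;B^\ell)/2}\quad\Longrightarrow\quad P_{\rm c}(K\wr S_b)\le\tfrac56.$$

As in [12], we apply a second moment argument to transpositions. Here there are no error events to count. We instead write the states as mixtures of normalized projections, and count with a sum of noncommuting projections.

*Proof.* Write $\mu=2^{-I^\circ(U;B^\ell)}=\mu_=+\mu_{\ne}$, where $\mu_==\sum_uq(u)^2$ is the diagonal part of the sum. We proceed in three steps.

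**(1) Unequal records.** Choose a word in each orbit $u$. Replace its first letter by $a$ and by $a'$, and let $v(u)$ and $v'(u)$ be the resulting orbits. They are distinct, because their types differ, and $F(\sigma_{v(u)},\sigma_{v'(u)})\ge f$. By (4), both have probability at least $P_{\min}q(u)/\ell$.

If $v(u)=v$, then $u$ contains a word within Hamming distance one of a fixed word of $v$. So the map $u\mapsto v(u)$ is at most $\ell|\mathcal X|$-to-one, and
$$\mu_{\ne}\ge\frac{f^2P_{\min}^2}{|\mathcal X|\ell^3}\,\mu_=. \tag{9}$$

**(2) Projections.** For $s\in(0,1)$, let $\Pi_{u,s}$ project onto the eigenvectors of $\sigma_u$ with eigenvalue larger than $s$. Then
$$\sigma_u=\int_0^1\Pi_{u,s}\,ds,\qquad\sqrt{\sigma_u}=\int_0^1\Pi_{u,s}\frac{ds}{2\sqrt s}.$$
A record can thus be generated by drawing a label $z=(u,s)$ with density $q(u)\operatorname{Tr}\Pi_z$ and preparing $\tau_z=\Pi_z/\operatorname{Tr}\Pi_z$. For independent labels $z,z'$, put
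$$F_{zz'}=F(\tau_z,\tau_{z'}),\qquad F'_{zz'}=\mathbf 1_{u\ne u'}F_{zz'},\qquad\nu=\mathbb E(F'_{zz'})^2,\qquad\bar\nu=\mathbb EF_{zz'}^2.$$
Then $\nu\le\bar\nu\le\nu+\mu_=$, and
$$\nu=\sum_{u\ne v}q(u)q(v)\iint(\operatorname{Tr}\Pi_{u,s}\Pi_{v,t})^2\,ds\,dt.$$

For $0<\delta<1$, the part $s\le\delta$ of the integral for $\sqrt{\sigma_u}$ is at most $\sqrt\delta\,\mathbb 1$. Also $\operatorname{Tr}\sqrt{\sigma_u}\le d^{\ell/2}$. The Cauchy–Schwarz inequality on $[\delta,1]^2$ therefore gives
$$F(\sigma_u,\sigma_v)\le2\sqrt{\delta d^\ell}+\frac{\ln(1/\delta)}4\Big(\iint(\operatorname{Tr}\Pi_{u,s}\Pi_{v,t})^2\,ds\,dt\Big)^{1/2}.$$
Take $\delta=\mu_{\ne}/(16d^\ell)$. Minkowski's inequality over the pairs $u\ne v$ yields $\nu\ge4\mu_{\ne}/\ln^2(1/\delta)$. By (9) and $\mu_=\ge|\mathcal X|^{-\ell}$, we have $\ln(1/\delta)=O(\ell)$. So for $\Theta=C_1\ell^5$, with a source-dependent constant $C_1\ge1$,
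$$\mu\le\Theta\nu,\qquad\bar\nu\le2\Theta\nu. \tag{10}$$

**(3) The second moment.** The encoder of $K\wr S_b$ sends the multiset of the orbits $u_1,\dots,u_b$. Any decoder yields a guess of the sequence $\mathbf u$. Denote its measurement operators by $\Lambda_{\mathbf u}$ and its error probability by $\epsilon$. It suffices to prove $\epsilon\ge1/6$.

Draw independent labels $z_1,\dots,z_b$, and put $\Pi=\bigotimes_j\Pi_{z_j}$ and $\Lambda=\Lambda_{\mathbf u}$. For a pair $e=\{i,j\}$ with $u_i\ne u_j$, let $\Pi^e$ be $\Pi$ with factors $i$ and $j$ exchanged. Put $\Pi^e=0$ if $u_i=u_j$. For a random operator $Z$ write $\langle Z\rangle=\mathbb E[\operatorname{Tr}Z/\operatorname{Tr}\Pi]$.

Different exchanges of unequal entries produce different wrong answers. Since the labels are exchangeable, it follows that
$$\epsilon=\langle\Pi(\mathbb 1-\Lambda)\rangle,\qquad\epsilon\ge\sum_e\langle\Pi^e\Lambda\rangle.$$
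Let $N=\sum_e\Pi^e$, and put $m_1=\langle\Pi N\rangle=\binom b2\nu$ and $m_2=\langle\Pi N^2\rangle$. By Cauchy–Schwarz and $0\le\Lambda\le\mathbb 1$,
$$m_1=\big\langle(\mathbb 1-\Lambda)\Pi\cdot\Pi N\big\rangle+\sum_e\big\langle\Pi\Pi^e\cdot\Pi^e\Lambda\big\rangle\le\sqrt{\epsilon m_2}+\sqrt{\epsilon m_1}. \tag{11}$$

Now expand $m_2=\sum_{e,e'}\langle\Pi\Pi^e\Pi^{e'}\rangle$. The terms with $e=e'$ sum to $m_1$. Each term with disjoint $e,e'$ equals $\nu^2$. For $e=\{1,2\}$ and $e'=\{1,3\}$, put $A_z=\mathbb E_{z'}F'_{zz'}\sqrt{\tau_{z'}}$. Taking the trace record by record gives
$$\langle\Pi\Pi^e\Pi^{e'}\rangle=\mathbb E\operatorname{Tr}\Pi_{z_1}A_{z_1}^2\le\mathbb E\operatorname{Tr}A_{z_1}^2=\mathbb E\big[F'_{z_1z_2}F_{z_2z_3}F'_{z_3z_1}\big]\le\nu\sqrt{\bar\nu}.$$
The last step bounds the trace of a product of three kernels by the product of their Hilbert–Schmidt norms. At most $2b\binom b2$ ordered pairs $(e,e')$ share exactly one index, so
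$$m_2\le m_1^2+m_1(1+2b\sqrt{\bar\nu}).$$

Take $C=17C_1$. The hypothesis and (10) give $b\nu\ge12\sqrt{\bar\nu}$, and hence also $b\sqrt{\bar\nu}\ge12$. Therefore
$$m_1\ge b^2\nu/4\ge3b\sqrt{\bar\nu}\ge1+2b\sqrt{\bar\nu}.$$
Thus $m_2\le2m_1^2$ and $m_1\ge1$, and (11) yields $\epsilon\ge(1+\sqrt2)^{-2}>1/6$. ∎

### 3.3. Information carried by the orbits of a nilpotent group

The next proposition supplies the constant in Theorem 3.1.

**Proposition 3.6.** *There is $\gamma>0$, depending only on the source, such that for all $\ell$ and all nilpotent $K\le S_\ell$,*
$$\tfrac12I^\circ(U;B^\ell)\le I(U;B^\ell)-\gamma\ell. \tag{12}$$
*In particular, $I(U;B^\ell)\ge\gamma\ell$.*

To avoid confusion with orbits of words, we call the orbits of a group on the coordinates its *cells*.

A transitive nilpotent group $K\le S_\ell$ is the product of its Sylow subgroups. So for each prime $p\mid\ell$, it has a normal subgroup of index $p$ that contains a point stabilizer. This subgroup has $p$ cells of size $\ell/p$. Since $p\le2^{p-1}$, induction gives the well-known bound
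$$|K|\le2^{\ell-1}\quad\text{for every nilpotent }K\le S_\ell. \tag{13}$$

*Proof of Proposition 3.6.* Consider two conditionally independent copies of the side information, described by the ensemble $\{q(u),\sigma_u\otimes\sigma_u\}$ on $B^\ell B'^\ell$. Its cutoff rate is
$$-\log\operatorname{Tr}\Big(\sum_uq(u)\sqrt{\sigma_u\otimes\sigma_u}\Big)^2=I^\circ(U;B^\ell).$$
The cutoff rate of an ensemble is at most its Holevo information [17, Eq. (18)]. Hence
$$I^\circ(U;B^\ell)\le I(U;B^\ell B'^\ell)=2I(U;B^\ell)-I(B^\ell;B'^\ell).$$

Fix a two-outcome measurement whose statistics on $\rho_x$ depend on $x$. Let $Y_i,Y_i'$ be its outcomes on two copies of $\rho_{X_i}$. These pairs are i.i.d., with correlation coefficient $\theta>0$. The law of the orbit $K\mathbf Y$ given $\mathbf x$ depends only on $K\mathbf x$. Data processing therefore gives
$$I(B^\ell;B'^\ell)\ge J(K):=I(K\mathbf Y;K\mathbf Y').$$
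It remains to prove $J(K)\ge2\gamma\ell$.

The quantity $J(K)$ is at least the sum of its values on the groups that $K$ induces on its cells. So it suffices to bound $j(\ell)$, the minimum of $J$ over *transitive* nilpotent groups of degree $\ell$. Passing to a subgroup of index $p$ raises $J$ by at most $2\log p$. Thus
$$j(\ell)\ge p\,j(\ell/p)-2\log p\qquad\text{for every prime }p\mid\ell. \tag{14}$$
We show in turn that $j$ is bounded away from zero, tends to infinity, and grows linearly.

**(1) A positive lower bound.** Let $\xi_i,\xi_i'$ be $Y_i,Y_i'$ normalized to mean zero and variance one. By hypercontractivity [18, Ch. 10], there is $C_2$ such that every multilinear polynomial $T$ of degree at most two with $\mathbb ET(\xi)^2=1$ satisfies $\mathbb ET(\xi)^4\le C_2$. Let $\mathsf P$ be the joint law of the two orbits and $\mathsf Q$ the product of its marginals.

For $T=\ell^{-1/2}\sum_i\xi_i$, the statistic $T(\xi)T(\xi')$ is a function of the two orbits. Its mean is $\theta$ under $\mathsf P$ and $0$ under $\mathsf Q$. Its second moments are at most $C_2$ and $1$, respectively. Cauchy–Schwarz gives $\|\mathsf P-\mathsf Q\|_1\ge\theta^2/(C_2+1)$. By Pinsker's inequality, $j(\ell)\ge j_0$ for some $j_0>0$ and all $\ell$.

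**(2) Divergence.** Suppose $\ell$ has $L\ge1$ prime factors, counted with multiplicity. A transitive nilpotent group then has a chain of nested block systems with $L$ steps. The first level at which two coordinates share a block is invariant, so the group has $L$ distinct orbits $E_1,\dots,E_L$ on unordered pairs.

In the manner of counting tests for correlated graphs [19], put
$$T_r(\xi)=|E_r|^{-1/2}\sum_{\{i,i'\}\in E_r}\xi_i\xi_{i'},\qquad Z=\frac1L\sum_{r=1}^LT_r(\xi)T_r(\xi').$$
The $T_r$ are invariant and orthonormal. Hence $\mathbb E_{\mathsf P}Z=\theta^2$, $\mathbb E_{\mathsf P}Z^2\le C_2$ and $\mathbb E_{\mathsf Q}Z^2=1/L$. By the Paley–Zygmund and Markov inequalities,
$$\mathsf P[Z\ge\theta^2/2]\ge\frac{\theta^4}{4C_2},\qquad\mathsf Q[Z\ge\theta^2/2]\le\frac4{\theta^4L}.$$
It follows that $j(\ell)\ge\frac{\theta^4}{4C_2}\log\frac{\theta^4L}4-1$. On the other hand, (14) gives $j(\ell)\ge pj_0-2\log p$ for every prime $p\mid\ell$. A large integer has either many prime factors or a large one, so $j(\ell)\to\infty$.

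**(3) Linear growth.** Choose $k$ such that $j(\ell)\ge3$ for $\ell\ge k$, and $pj_0/2\ge2+2\log p$ for $p>k$. Put $2\gamma=\min\{k^{-2},j_0/(2k)\}$. For $\ell<k$ we have $j(\ell)\ge j_0\ge2\gamma\ell$.

For $\ell\ge k$ we prove $j(\ell)\ge2+2\gamma\ell$ by induction. This is clear when $\ell\le k^2$. Otherwise take a prime $p\mid\ell$. If $\ell/p\ge k$, then (14) gives
$$j(\ell)\ge2p+2\gamma\ell-2\log p\ge2+2\gamma\ell.$$
If $\ell/p<k$, then $p>\ell/k>k$, and (14) gives $j(\ell)\ge2+pj_0/2\ge2+2\gamma\ell$. ∎

## 4. The converse for arbitrary groups

### 4.1. Decomposing a permutation group

The *support* of a permutation is the set of coordinates it moves. The *minimal degree* $m(G)$ is the least support size of a nonidentity element, with $m(G)=\infty$ for the trivial group. The following two statements are proved in Appendix A.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $k$ and $m_0$ with the following property. Suppose $G\le S_n$ has cells of size at most $t$, and $m(G)\ge m\ge m_0$. Then $G$ has a nilpotent subgroup of index at most $2^{\varepsilon n}t^{3n/m}$ whose cells have size at most $k$.*

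**Proposition 4.2.** *For all $\varepsilon,\kappa>0$ there is $k$ such that the following holds for large $n$. Every $G\le S_n$ with $m(G)\ge\kappa\log n$ has a subgroup $G_0\times G_1\times\dots\times G_r$ of index at most $2^{\varepsilon n}$, whose factors act on the parts of a partition of the coordinates, such that:*

*(a) $G_0$ is nilpotent and its cells have size at most $k$.*

*(b) Each $G_c$ with $c\ge1$ has index at most $2^{(\log^3n)/2}$ in a wreath product $L\wr S_b$ with $L\le S_\ell$, where $L,b,\ell$ depend on $c$. Moreover,*
$$\tfrac\kappa3\log n\le\ell\le\log^2n,\qquad b\ge2^{\sqrt{\log n}}-3,$$
*and $L$ has a nilpotent subgroup of index at most $2^{\varepsilon\ell}$.*

### 4.2. Proof of Theorem 3.3

Let $g\ne1$ move at most $m$ coordinates. On its support, consider a word with $a'$ in one position and $a$ in all others. This word and its image under $g$ differ in exactly two positions, and each has probability at least $P_{\min}^m$. Their conditional error probabilities sum to at least $1-\sqrt{1-f^4}\ge f^4/2$. Hence
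$$P_{\rm e}(\langle g\rangle)\ge\tfrac12f^4P_{\min}^m. \tag{15}$$

Under the hypothesis of the theorem, (2) and (15) force $m(G_n)/\log n\to\infty$. Lemma 4.1 with $t=n$, together with (13), gives $\Delta(G_n)\le\log|G_n|\le(1+\varepsilon+o(1))n$ for every $\varepsilon>0$. ∎

### 4.3. Proof of Theorems 3.1 and 3.2

Let $G=G_n$ satisfy $P_{\rm c}(G)\ge n^{-A}$. With $\gamma$ from Proposition 3.6, put
$$\Delta_*=\min\{I(X;B)-\gamma,\ \tfrac12I^\circ(X;B)+1\}.$$
We must show $\Delta(G)\le n\Delta_*+o(n)$. Fix $\varepsilon>0$.

**(1) Removing elements of small support.** Choose $\kappa>0$ so that $m=\kappa\log n$ satisfies $P_{\min}^m\ge n^{-1/4}$. Take a maximal family of nonidentity elements of $G$ with disjoint supports, each of size less than $m$. If it has $h$ members, then (2), (3) and (15) give
$$n^{-A}\le\big(1-\tfrac12f^4n^{-1/4}\big)^h,$$
so $h=O(n^{1/4}\log n)$. The pointwise stabilizer of these supports has index at most $n^{hm}=2^{o(n)}$. By maximality, its minimal degree is at least $m$.

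Apply Proposition 4.2 to this stabilizer. By (2) and (3),
$$\Delta(G)\le\sum_{c\ge0}\Delta(G_c)+\varepsilon n+o(n),\qquad P_{\rm c}(G_c)\ge n^{-A}\ \text{ for all }c. \tag{16}$$

**(2) The nilpotent factor.** Let $G_0$ act on $n_0$ coordinates. For each of its cells $O$, let $U_O$ be the orbit of $X_O$ under the group induced on $O$. Compare $\rho=\rho_{XB}^{\otimes n_0}$ with
$$\omega=\sum_{\mathbf x}P^{n_0}(\mathbf x)|\mathbf x\rangle\langle\mathbf x|\otimes\bigotimes_O\sigma_{U_O(\mathbf x)}.$$
Both states are products over the cells. By Proposition 3.6, their relative entropy on $O$ is
$$I(X_O;B_O|U_O)=|O|\,I(X;B)-I(U_O;B_O)\le|O|\,(I(X;B)-\gamma).$$
Only finitely many groups act on at most $k$ points. So there is $\alpha\in(1,2]$, independent of $n$, for which the Petz Rényi divergence $D_\alpha(\rho\|\omega)=\frac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\omega^{1-\alpha}$ satisfies
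$$D_\alpha(\rho\|\omega)\le n_0(I(X;B)-\gamma+\varepsilon).$$

Take an optimal decoder for $G_0$. Form the test $\sum|\mathbf x\rangle\langle\mathbf x|\otimes\Lambda_{\mathbf x}$, where the sum is over words with $\log|G_0\mathbf x|\ge\Delta(G_0)-\varepsilon n$. By (5), it accepts $\rho$ with probability at least $n^{-A}/2$ for large $n$. Under $\omega$ the side information is constant on each orbit of $G_0$, so the test accepts $\omega$ with probability at most $2^{-\Delta(G_0)+\varepsilon n}$. Data processing for $D_\alpha$ with $1<\alpha\le2$ [20] gives
$$D_\alpha(\rho\|\omega)\ge\Delta(G_0)-\varepsilon n-\frac\alpha{\alpha-1}\log(2n^A).$$
In addition, $\Delta(G_0)\le n_0$ by (13). Together these bounds yield
$$\Delta(G_0)\le n_0\Delta_*+2\varepsilon n+o(n). \tag{17}$$

**(3) The wreath factors.** Fix $c\ge1$. Let $G_c\le L\wr S_b$ and the nilpotent subgroup $K\le L$ be as in Proposition 4.2(b). All estimates below are uniform in $c$. By (2), (3) and (16), for large $n$,
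$$\Delta(G_c)\le b\,\big(\Delta(K)+\log b+\varepsilon\ell\big),\qquad P_{\rm c}(K\wr S_b)\ge P_{\rm c}(L\wr S_b)\ge2^{-\log^3n}. \tag{18}$$
We test the second inequality on two subgroups of $K\wr S_b$.

The first is $K^b$. It gives $P_{\rm c}(K)^b\ge2^{-\log^3n}$, so $P_{\rm e}(K)\to0$. Fano's inequality yields $H(X^\ell|UB^\ell)=o(\ell)$, and hence
$$\Delta(K)=H(X^\ell|U)=\ell I(X;B)-I(U;B^\ell)+o(\ell). \tag{19}$$

The second is a product of $\lfloor b/b_1\rfloor$ copies of $K\wr S_{b_1}$, where $b_1=\lceil C\ell^52^{I^\circ(U;B^\ell)/2}\rceil$. Proposition 3.5 gives $(5/6)^{\lfloor b/b_1\rfloor}\ge2^{-\log^3n}$, so $b=O(b_1\log^3n)$. Since $\ell\ge\frac\kappa3\log n$,
$$\log b\le\tfrac12I^\circ(U;B^\ell)+o(\ell). \tag{20}$$

Adding (19) and (20) and using (12), we find
$$\Delta(K)+\log b\le\ell\,(I(X;B)-\gamma)+o(\ell).$$
Combining (20) with (8) and (13) instead gives
$$\Delta(K)+\log b\le\ell\,\big(1+\tfrac12I^\circ(X;B)\big)+o(\ell).$$
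Thus $\Delta(G_c)\le b\ell(\Delta_*+\varepsilon+o(1))$ by (18).

Substituting this and (17) into (16) gives $\Delta(G)\le n\Delta_*+4\varepsilon n+o(n)$. Since $\gamma$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

## 5. Discussions

For orbit codes, the duality between source coding and constant composition channel coding is exact. For every nontrivial source, however, these codes lose a positive rate, whereas the random coverings of [5, 6] lose none.

We have not determined $R_{\rm orb}$ within the window of Theorem 3.2, and the constant $\gamma$ from our proof is very small. The gap cannot be a universal fraction of $I(X;B)$, as the following example shows.

Let $X$ be a uniform bit that $B$ reveals with probability $\delta$ and erases otherwise. Cut the word into blocks of prime length $p$. Describe each block by its necklace $V$ and a uniform phase $Z\in\mathbb F_p$, drawn at random for constant blocks. A linear code $\mathcal C$ over $\mathbb F_p$ acts by rotating the blocks. Given the necklaces and the coset $\mathbf Z+\mathcal C$, the word is uniform on an orbit, so a decoder who knows the orbit can simulate these data. Linear Slepian–Wolf codes [10] for the phases then attain the saving per letter
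$$\tfrac1pI(X^p;B^p|V)\ge\delta(1-\delta)^{p-1}H(X_1|V).$$
Letting $\delta\to0$ and then $p\to\infty$, its ratio to $I(X;B)=\delta$ tends to one. In contrast, $\frac12I^\circ(X;B)/\delta\to1/(2\ln2)<1$. So the upper bound of Theorem 3.2 is not always tight.

The exceptional words in Corollary 3.4 can occur. Let $P$ be uniform on $\mathbb Z_4$, and let $\rho_x$ be the uniform distribution on $\{x,x+1\}$. Take a balanced word that uses $\{0,2\}$ in its first half and $\{1,3\}$ in its second. Its orbit under $S_{n/2}\times S_{n/2}$ has zero error and rate tending to $I(X;B)=1$. We do not know whether a specially chosen orbit can attain the capacity of a nonconstant channel with no two orthogonal outputs.

## Appendix A. Remaining proofs

We use Maróti's theorem that a primitive group of degree $b$ not containing $A_b$ has order less than $50b^{\sqrt b}$ [21]. The grouping of alternating actions into linked classes, and the resulting factor $t^{3n/m}$, follow [13, Proposition 11]. Using commutators to produce elements of small support is classical. For its use with group codes, see [15].

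### A.1. Two lemmas on large cells

**Lemma A.1.** *For every $\varepsilon>0$ there is $k_0$ with the following property. Let $\lambda\ge0$, let $G\le S_n$ have cells of size at most $t$, and let $H\le G$ maximize*
$$\Psi(H)=\log|H|+\sum_{O\text{ a cell of }H}\psi(|O|),\qquad\psi(s)=\varepsilon s^{2/3}-\lambda s\log s.$$
*Then $\log|G:H|\le(\varepsilon+\lambda\log t)n$. Moreover, each cell of $H$ of size greater than $k_0$ splits into some number $b\ge100$ of blocks of size at most $\log^2b$, which $H$ permutes as $A_b$ or $S_b$.*

*Proof.* The index bound follows from $\Psi(H)\ge\Psi(G)$. Since $\psi(s)/s$ decreases, refining cells never lowers the sum in $\Psi$.

In a cell of size greater than one, choose $b\ge2$ blocks, each of size $w$, on which $H$ induces a primitive group $\bar H$. Passing to the kernel of this action raises the sum by at least $\varepsilon w^{2/3}(b-b^{2/3})\ge\varepsilon w^{2/3}b/5$. By maximality,
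$$\varepsilon w^{2/3}b/5\le\log|\bar H|\le b\log b.$$
So $w\le(5\log b/\varepsilon)^{3/2}$. If $bw$ is large, then $b$ is large, $w\le\log^2b$, and $|\bar H|\ge2^{\varepsilon b/5}>50b^{\sqrt b}$. Hence $\bar H\ge A_b$. ∎

For such an $H$, we regard each cell of size at most $k_0$ as a single block. Let $\phi_O$ be the action of $H$ on the blocks of the cell $O$. Call two cells *linked* if these actions have the same kernel.

**Lemma A.2.** *Let $H$ be as above, and let $O$ be a cell with $b\ge100$ blocks. Suppose every block of every cell has size at most $w\le b-2$. Let $\Gamma$ be the union of the cells linked to $O$, and let $H^\Gamma$ be the group induced on it.*

*Then $|\Gamma|=b\ell$ for an integer $\ell$. There are $\beta\in\{b-2,b-3\}$, a group $L\le S_\ell$ with cells of size at most $w$, and a subgroup $G_\Gamma\le H$ supported on $\beta\ell$ points of $\Gamma$, such that $G_\Gamma\le L\wr S_\beta$ and*
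$$|L\wr S_\beta:G_\Gamma|\le2w^\ell,\qquad|H^\Gamma|\le2b^3w^{4\ell}|G_\Gamma|,\qquad m(H)\le\min\{3\ell,2m(L)\}.$$

*Proof.* Put $\phi=\phi_O$. All automorphisms of $A_b$ and $S_b$ come from conjugation in $S_b$. So the blocks of each linked cell can be numbered so that $H$ permutes them by $\phi$. Let $\Gamma_j$ be the union of the blocks numbered $j$, and put $\ell=|\Gamma_j|$.

We use two observations about normal subgroups of a group $V\le H$.

(i) Suppose $\phi(V)$ is alternating or symmetric of degree $b-1$ or $b$, and $V/M$ embeds in a product of symmetric groups of degree at most $b-2$. Then $\phi(M)$ contains the alternating group, because that group is not a composition factor of $V/M$.

(ii) If $\phi(M_1)$ and $\phi(M_2)$ contain the same alternating group of degree at least five, then so does $\phi(M_1\cap M_2)$. Indeed, $M_1\cap M_2\supseteq[M_1,M_2]$.

**(1) Lifts of small support.** Let $O'$ be a cell not linked to $O$. Then $\ker\phi_{O'}\not\le\ker\phi$, since otherwise $\phi(H)$ would be a proper quotient of $\phi_{O'}(H)$ and would have order at most two. Hence $\phi(\ker\phi_{O'})\ge A_b$. By (i), the image of the pointwise stabilizer of $O'$ also contains $A_b$. By (ii), the subgroup $H'$ of elements supported on $\Gamma$ satisfies $\phi(H')\ge A_b$.

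Let $M_j$ be the pointwise stabilizer of $\Gamma_j$ in $H'$. Applying (i) to the setwise stabilizer shows that $\phi(M_j)$ contains all even permutations fixing $j$. For a set $E$ of five indices, let $V=H'\cap\phi^{-1}(\operatorname{Alt}E)$, and apply (ii) to its normal subgroups $M_j\cap V$ with $j\notin E$. We find that every even permutation of $E$ has a lift in $H$ supported on $\bigcup_{j\in E}\Gamma_j$.

**(2) Permutations of whole records.** Take distinct indices $i,j,j'$, and five-element sets $E\ni j$ and $E'\ni j'$ with $E\cap E'=\{i\}$. Choose lifts $g,h$ for $E,E'$ as above, with $g\Gamma_i=\Gamma_j$ and $h\Gamma_i=\Gamma_{j'}$.

Let $\tau$ be the involution exchanging $y$ and $gy$ for all $y\in\Gamma_i$. It agrees with $g$ on the support of $h$, so $ghg^{-1}h^{-1}=\tau\cdot h\tau h^{-1}$. This element of $H$ is a product of 3-cycles on the triples $\{y,gy,hy\}$, $y\in\Gamma_i$.

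Let $b'$ be the largest odd number not exceeding $b$. Use these elements for the triples $\{1,2,3\},\{1,4,5\},\dots,\{1,b'-1,b'\}$ to identify $\Gamma_2,\dots,\Gamma_{b'}$ with $\Gamma_1=\{1,\dots,\ell\}$. They then generate a group $D\cong A_{b'}$ that permutes $b'$ whole records and fixes everything else.

**(3) The inner group.** For $g\in S_\ell$ and distinct $i,j\le b'$, let $e_{ij}(g)$ act as $g$ on record $i$, as $g^{-1}$ on record $j$, and trivially elsewhere. Put
$$L=\{g\in S_\ell:e_{12}(g)\in H\}.$$
Conjugation by $D$ shows that $e_{ij}(g)\in H$ for all $g\in L$. The elements $e_{12}(g)e_{12}(g')$ and $e_{12}(gg')$ differ by a commutator of $e_{21}(g')$ and $e_{23}(g)$, so $L$ is a group. Its cells lie inside blocks, so $|L|\le w^\ell$. The bounds on $m(H)$ follow by considering the $e_{12}(g)$ and the 3-cycles of $D$.

Put $\beta=b'-2$. Let $G_\Gamma$ be generated by $A_\beta\le D$ and the $e_{ij}(g)$ with $g\in L$ and $i,j\le\beta$. It has at least $|L|^{\beta-1}\beta!/2$ elements, so its index in $L\wr S_\beta$ is at most $2|L|\le2w^\ell$.

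Finally, let $H_1$ be the subgroup fixing pointwise every $\Gamma_j$ with $j>\beta$. Its index in $H$ is at most $(bw^\ell)^3$. Suppose $h\in H_1$ maps record $j\le\beta$ to record $j'$ through $g\in S_\ell$. Write $d_j\in D$ for the cycle $(j,\beta+1,\beta+2)$. Direct computation gives
$$hd_jh^{-1}d_{j'}^{-1}=e_{j',\beta+1}(g),$$
so $g\in L$. Hence $H_1^\Gamma\le L\wr S_\beta$, which gives the bound on $|H^\Gamma|$. ∎

### A.2. Proof of Lemma 4.1

Apply Lemma A.1 with $\varepsilon/2$ and $\lambda=3/m$. Let $b$ be the largest number of blocks in a cell of $H$. If $b\ge k_0+2$, then Lemma A.2 applies to this cell and gives $3\ell\ge m$. Passing to $\ker\phi$ then raises the sum in $\Psi$ by at least
$$\lambda b\ell\log b\ge b\log b>\log b!,$$
which contradicts maximality. Hence all cells of $H$ have size at most $k:=(k_0+1)^2$.

It remains to find a nilpotent subgroup of index at most $2^{\varepsilon n/2}$ in $H$. For a set $\mathcal S$ of cells, let $H_{\mathcal S}$ be the normal subgroup of elements supported on their union. Then $[H_{\mathcal S},H_{\mathcal S'}]\le H_{\mathcal S\cap\mathcal S'}$.

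Fix a cell $O$ and a non-nilpotent group $N$ on $O$. Consider all $\mathcal S$ for which $H_{\mathcal S}$ induces $N$ on $O$. If there are any, let $\mathcal S_*$ be their intersection. By taking iterated commutators, we see that the group induced by $H_{\mathcal S_*}$ on $O$ contains a term of the lower central series of $N$. This term is nontrivial, so $|\mathcal S_*|\ge m/k$.

Now choose $\mathcal S$ by omitting each cell independently with probability $\eta$. Let $\nu_k$ be the number of subgroups of $S_k$. The probability that $H_{\mathcal S}$ induces a non-nilpotent group on $O$ is at most $\nu_k(1-\eta)^{m/k}$, which is at most $\eta$ once $m$ is large.

Omit all such cells as well. The remaining subgroup embeds in a product of nilpotent groups, so it is nilpotent. For some outcome, at most $2\eta n$ cells have been omitted in total, and the index is then at most $(k!)^{2\eta n}$. Choosing $\eta$ small and then $m_0$ large completes the proof. ∎

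### A.3. Proof of Proposition 4.2

It suffices to obtain the bounds with $3\varepsilon$ in place of $\varepsilon$. Put $m=\kappa\log n$, $T=2^{\sqrt{\log n}}$ and $w=\log^2n$. Lemma A.1 with $\lambda=0$ gives $H\le G$ of index at most $2^{\varepsilon n}$. For large $n$, all its blocks have size at most $w\le T-2$.

Apply Lemma A.2 to every class $\Gamma$ of linked cells with $b\ge T$ blocks. Let $H_0$ be the pointwise stabilizer in $H$ of all these classes. Since $\sum_\Gamma b\ell\le n$,
$$\Big|H:H_0\times\prod_\Gamma G_\Gamma\Big|\le\prod_\Gamma2b^3w^{4\ell}=2^{o(n)}.$$

Whenever $\ell>\log^2n$, replace $G_\Gamma$ by $G_\Gamma\cap L^\beta$ and absorb this group into $H_0$. Each replacement costs an index of at most $\beta!\le2^{\beta\ell/\log n}$, so the total cost is $2^{o(n)}$. Regard $H_0$ as acting on all coordinates outside the remaining wreath factors.

The cells of $H_0$ have size at most $T^2$. By Lemma 4.1, it has a nilpotent subgroup $G_0$ with cells of size at most $k$ and index at most $2^{\varepsilon n}T^{6n/m}=2^{\varepsilon n+o(n)}$. This proves (a) and the bound on the total index.

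Each remaining factor has $m/3\le\ell\le\log^2n$ and $\beta\ge T-3$. Its index in $L\wr S_\beta$ is at most $2w^\ell\le2^{(\log^3n)/2}$. Since $m(L)\ge m/2$, Lemma 4.1 gives a nilpotent subgroup of $L$ of index at most $2^{\varepsilon\ell}w^{6\ell/m}=2^{(\varepsilon+o(1))\ell}$. This proves (b). ∎
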